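# The Dyson hierarchical network retrieves from weak random cues at small positive noise, but not from all nearly perfect ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the basins of attraction of the hierarchical neural network of Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani under asynchronous Glauber dynamics. The decay rate is any $\sigma\in(\frac12,1)$, and the network stores one pattern or a suitably arranged Hadamard family of patterns.

We prove that a random cue of any overlap $m_0>0$ is retrieved, provided the noise is positive and below a threshold depending on $m_0$ and $\sigma$. The equilibrium overlap is approached in a time independent of the network size. This holds in every large community whatever the others do, so it covers both serial and parallel processing. At zero noise the statement is false.

Randomness of the cue is essential. At every positive noise level in the ordered phase, some cue with $O(N^{1-\gamma})$ errors among the $N$ neurons, for a $\gamma>0$, drives the network to the opposite pattern.

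## 1 Introduction

An associative memory must keep a stored pattern stable, and it must find that pattern from a corrupted copy. For networks whose couplings decay along Dyson's hierarchy [1], the first task was investigated by Agliari et al. [2, 3]. Using free-energy bounds, signal-to-noise estimates and simulations, they found that one pattern can occupy the whole network (serial processing), and that different communities can hold different patterns (parallel processing).

The stability tests and simulations of [2] start at the state to be retrieved. We ask how far away the start can be moved. An obstacle is already visible in [2]: small *motifs*, such as squares and octagons, can be stable at zero noise against the entire remaining network. A noisy cue contains a positive density of wrong motifs, so the noiseless network cannot clean it. Noise unlocks the motifs, but it also unlocks correct regions, and it could erase a weak signal.

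We show that small noise amplifies the signal: any fixed fraction of random errors below one half is corrected. We also construct cues with a vanishing fraction of errors for which retrieval fails completely.

The next two subsections recall earlier work and state the results. The proofs are then divided by technique: equilibrium estimates (Sec. 2), the low-noise limit of a finite community (Sec. 3), and renormalization at fixed noise (Sec. 4). We treat the Dyson model first and the Hopfield model last.

### 1.1 Basins of attraction: mean field and beyond

In the ordered phase of the mean-field Mattis model, every cue of fixed positive overlap is retrieved, because the overlap alone determines the fields.

Once neurons have a geometry, the question for random cues becomes the phase-ordering problem of Liggett [4, Ch. IV]. At zero noise on $\mathbb Z^d$, $d\ge2$, Fontes, Schonmann and Sidoravicius [5] treated overlaps close to one. Morris [6] treated any positive overlap in sufficiently high dimension. Caputo and Martinelli [7] obtained results at positive noise on regular trees, where weak cues require a large degree. In these results, a weaker cue is paid for by moving the network towards mean field. Here the network is fixed and only the noise is lowered.

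For hierarchical models, dynamical barriers and metastability were studied in [8, 9] and critical spectral gaps in [10]. We know of no earlier theorem on their basins of attraction.

### 1.2 The hierarchical network and its basins

There are $N=2^n$ neurons $S_x=\pm1$. A *block*, or community, of level $l$ is a dyadic interval of $2^l$ neurons, and $d_{xy}$ is the level of the smallest block containing $x$ and $y$. With one stored pattern $\xi$, the Hamiltonian of [2] is
$$
H_n(S)=-\sum_{x<y}J_{xy}\,\xi_x\xi_yS_xS_y,\qquad J_{xy}=\sum_{l=d_{xy}}^n4^{-\sigma l},\qquad \tfrac12<\sigma<1 .
$$
By the Mattis gauge we take $\xi\equiv+1$. Each neuron is updated at the rings of a rate-one Poisson clock. It becomes $+1$ with probability $(1+\tanh\beta h_x)/2$, where $h_x$ is its local field.

For a block $B$ put $M_B=\sum_{x\in B}S_x$ and $m_B=M_B/|B|$. We omit $B$ for the whole system. Let $\mu_l$ be the Gibbs measure of $H_l$, and set
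$$
\alpha=2-2\sigma,\qquad m_*(\beta)=\lim_{l\to\infty}\mu_l(m^2)^{1/2}.
$$
The limit exists and tends to $1$ as $\beta\to\infty$ (Sec. 2.2). A *random cue of strength $m_0$* consists of independent spins of mean $m_0$.

**Theorem 1 (random cues).** *For every $m_0\in(0,1]$ there is $\beta_0(\sigma,m_0)$ such that the following holds for every finite $\beta\ge\beta_0$. There are $c>0$ and, for each $\eta>0$, a time $t_\eta$, independent of $N$ and $B$, with this property. If a block $B$ starts from a random cue of strength $m_0$, then, whatever the initial state outside $B$,*
$$
\mathbb P\big(m_B(t)\ge m_*-\eta\big)\ge1-\eta\qquad\text{for every }t\in[t_\eta,\,e^{c|B|^\alpha}].
$$

Taking $B$ to be the whole network gives serial retrieval. Cueing disjoint communities towards $\xi$ or $-\xi$ gives parallel retrieval.

**Theorem 2 (worst-case cues).** *Let $\beta<\infty$ satisfy $m_*(\beta)>0$. There are $c,\gamma>0$ and, for each $\eta>0$, constants $t_\eta,c_\eta>0$, all independent of $N$, such that for every $\tau\in[t_\eta,e^{cN^\alpha}]$:*

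*(a) some cue with at most $N(\ln\tau)^{-\gamma}$ errors gives $\mathbb P(m(t)\le-m_*+\eta)\ge1-\eta$ for every $t\in[\tau,e^{cN^\alpha}]$;*

*(b) every cue with at most $c_\eta N(\ln\tau)^{-(1-\alpha)/\alpha}$ errors gives $\mathbb P(m(t)\ge m_*-\eta)\ge1-\eta$ for every $t\le\tau$.*

Thus any fixed positive fraction of well-placed errors reverses a large network in bounded time. At $\tau=e^{cN^\alpha}$, when the exact pattern is still retained, $O(N^{1-\alpha\gamma})$ errors suffice.

Theorem 1 cannot be improved in three other directions.

- At $m_0=0$, the mean overlap of the whole network is zero by symmetry.
- At $\beta=\infty$, constant blocks of a fixed level $L_0(\sigma)$ never change (Sec. 3.2). The mean overlap is then at most $1-2(\frac{1-m_0}2)^{2^{L_0}}$ forever, although $m_*(\beta)\to1$.
- The whole network forgets its cue by time $e^{CN^\alpha}$, by inequality (2) below.

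## 2 Insights from statistical mechanics

Put
$$
w_l=2^{l(1-2\sigma)},\qquad W_l=\sum_{r>l}w_r,\qquad \Lambda_l=\beta2^lW_l .
$$
Then $\Lambda_l$ is a constant multiple of $\beta2^{\alpha l}$. Up to an additive constant, $-H_n$ is the sum of $\frac124^{-\sigma l}M_B^2$ over all blocks $B$ of levels $1\le l\le n$. The levels above $l$ contribute at most $W_l$ in absolute value to any local field.

The *$(l,h)$-system* is an isolated level-$l$ block with energy $H_l-hM$.

### 2.1 Four standard tools

**Comparison.** Run two systems with the same clocks and noise. The order $X\ge Y$ is preserved as long as the updated neuron has a field in $X$ at least as large as in $Y$. In particular, the network dominates independent $(l,-W_l)$-systems on its level-$l$ blocks. Freezing spins at $-1$ lowers the process.

**Stationarity.** Let $\pi$ be a reversible measure, not necessarily normalized, for a dynamics on $v$ spins. Suppose the initial law is at most $A\pi$. Then
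$$
\mathbb P(S(t)\in F)\le A\pi(F),\qquad \mathbb P(F\text{ is visited by time }t)\le A(1+vt)\pi(F). \tag{1}
$$

**Entropy.** Let $g_t$ be the density of the law at time $t$ relative to the Gibbs measure $\mu$, and let $\mathcal E$ be the Dirichlet form. Relative entropy decreases at rate at least $\mathcal E(\sqrt{g_t})$. Hence every time interval of length $T$ contains a time with
$$
\mathcal E(\sqrt{g_t})\le T^{-1}\ln(1/\min\mu)\le C(1+\beta)v/T .
$$

**Cuts.** Consider a cut between consecutive sites of a level-$l$ block. It splits at most one block of each level $d\le l$, so the total coupling across it within the block is at most $C\sum_{d\le l}4^{d}4^{-\sigma d}$. Take two configurations that agree outside the block, and exchange their spins on an initial segment of it. The sum of their energies changes by at most $C_12^{\alpha l}$, with $C_1=C_1(\sigma)$.

The exchange is a bijection on pairs, and all flip rates in this paper are at least $\frac12e^{-C\beta}$. Joining configurations by left-to-right paths, as in [11], therefore gives
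$$
\operatorname{Var}f\le 2^{l+1}\,e^{\beta(C_12^{\alpha l}+C)}\,\mathcal E(f) \tag{2}
$$
for the Gibbs law of the block conditioned on the outside.

### 2.2 Saturation of the block overlap

Call a sequence of pairs $(\beta,l)$ with $l\to\infty$ *admissible* in either of two cases:

- $\beta$ is fixed and $\bar m:=m_*(\beta)>0$;
- $\beta\to\infty$, and then $\bar m:=1$.

**Lemma 1.** *Along an admissible sequence, for every $\eta\in(0,\bar m)$,*
$$
\Lambda_l^{-1}\ln\mu_l(|m|>\bar m+\eta)\to-\infty,\qquad \mu_l(|m-\bar m|\le\eta)\to\tfrac12 .
$$

*Proof.* Write $q_l=\mu_l(m^2)$. We first recall Dyson's inequality [1]. Let $\phi$ be $M$ plus an independent centred Gaussian of variance $4^{\sigma l}/\beta$. Given $\phi$, the two halves are independent and identically distributed. Thus
$$
\mu_l((M_1-M_2)^2)=\mathbb E\operatorname{Var}(M\mid\phi)\le4^{\sigma l}/\beta .
$$
Griffiths' inequality gives $\mu_l(M_1^2)\ge4^{l-1}q_{l-1}$, so $q_l\ge q_{l-1}-2^{-\alpha l}/\beta$. Hence $q_l$ converges and $q_l\ge1-C/\beta$. This settles the case $\beta\to\infty$.

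For fixed $\beta$, put $\psi_l(y)=\Lambda_l^{-1}\ln\mu_l(e^{\Lambda_lym})$. Adding level $r$ increases the logarithm of the partition function per site by at most $\beta w_rq_r/2$, by Jensen's inequality. Bound the total increase over $r>l$ from below, using $m_B^2\ge2ym_B-y^2$ in each such block. This gives the upper bound in
$$
\sqrt{q_l}\,y-\frac{\ln2}{\Lambda_l}\ \le\ \psi_l(y)\ \le\ \frac{y^2}2+\frac12\sup_{r>l}q_r\qquad(y\ge0).
$$
The lower bound is Jensen's inequality for $z\mapsto\cosh\sqrt z$.

At $y=m_*$ both bounds tend to $m_*^2$. By convexity, $\psi_l(y)\to m_*y$ on $[0,m_*]$, and $\psi_l'\to m_*$ in the interior. The GHS inequality [12] says that $\psi_l'$ is concave on $[0,\infty)$. Consequently $\psi_l(y)\to m_*y$ for all $y\ge0$.

Chernoff's bound with arbitrarily large $y$ proves the first claim. The second follows from the first, from $q_l\to m_*^2$, and from symmetry. ∎

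## 3 Insights from the low-noise limit

In this section sizes are fixed, and "w.h.p." means with probability tending to one as $\beta\to\infty$.

Fix $k$ and $0<h\le\min(1,W_k/8)$ such that no local field of the $(k,h)$-system vanishes in any configuration. This excludes finitely many $h$. Write $H=H_k$ and $H^h=H-hM$. Let $Y$ be the $(k,h)$-system started from independent spins equal to $+1$ with probability $\theta\in[\frac12,\frac34]$.

Let $Z$ denote the initial spins together with the clocks. The noiseless run driven by $Z$ lowers $H^h$ at each flip, so it ends in a stable configuration $S^*=S^*(Z)$.

The plan is to show that the field $h$, however small, places the later evolution above a deterministic scheme. This scheme amplifies the cue. Finally, the cue itself will be shown to supply the field.

### 3.1 Floors and ceilings

A *path* is a sequence of single spin flips. Call $S$ a *$\Gamma$-floor* if no path from $S$ reaches $H<H(S)$ while staying in
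$$
\{S':S'\le S,\ H(S')<H(S)+\Gamma\}.
$$
Define a *$\Gamma$-ceiling* in the same way with $S'\ge S$. Both notions refer to zero field. The all-minus state is a floor and the all-plus state is a ceiling.

For $i\ge1$, let $D_iS$ be the coordinatewise maximum of the $ih$-floors below $S$. Let $U_iS$ be the coordinatewise minimum of the $ih$-ceilings above $S$. Define
$$
\Phi_0=U_1,\qquad \Phi_i=U_{i+1}D_i\Phi_{i-1}.
$$
All these maps are increasing and commute with the automorphisms of the dyadic tree.

**Lemma 2.** *For all $i$ and $S$, $\Phi_i(S)\ge-\Phi_i(-S)$.*

*Proof.* We have $D_{i+1}\le D_i\le\mathrm{id}\le U_i$ and $D_iS=-U_i(-S)$. The mirrored maps $\bar\Phi_i(S)=-\Phi_i(-S)$ therefore satisfy $\bar\Phi_0=D_1$ and $\bar\Phi_i=D_{i+1}U_i\bar\Phi_{i-1}$.

We claim that $\Phi_i\ge U_{i+1}\bar\Phi_i$, which suffices. For $i=0$ this reads $U_1\ge U_1D_1$. Inductively,
$$
\Phi_i\ge U_{i+1}D_iU_i\bar\Phi_{i-1}\ge U_{i+1}D_{i+1}U_i\bar\Phi_{i-1}=U_{i+1}\bar\Phi_i .\qquad∎
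$$

**Lemma 3.** *There are deterministic times $t_i\in[e^{\beta ih},2e^{\beta ih}]$ such that, for each fixed $i\ge1$, w.h.p.:*

*(a) $Y(t_i)\ge\Phi_i(S^*)$;*

*(b) $Y(t_i)$ is constant on every block whose level $l$ satisfies $C_12^{\alpha l}\le(i-1)h$.*

*Proof.* By the entropy bound, choose $t_i$ with $\mathcal E(\sqrt{g_{t_i}})=O(\beta e^{-\beta ih})$.

Call a path from $S$ an *escape* if $H^h\le H^h(S)+(i-1)h$ along it and it ends at some $S'$ with $H^h(S')<H^h(S)$. Each edge of an escape has conductance at least $\frac12\mu(S)e^{-\beta(i-1)h}$. Applying Cauchy–Schwarz to $\sqrt{g_{t_i}}$ along the path gives
$$
\mathbb P(Y(t_i)=S)\le2\frac{\mu(S)}{\mu(S')}+O\big(e^{\beta(i-1)h}\big)\,\mathcal E(\sqrt{g_{t_i}})\longrightarrow0 .
$$
So w.h.p. $Y(t_i)$ has no escape.

(b) Suppose $S$ is not constant on a level-$l$ block. All neurons of the block feel the same field from outside. Hence some constant filling $S'$ of the block minimizes the energy among all fillings, and it has strictly lower energy than $S$.

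Change $S$ into $S'$ from left to right. At each step, the complementary configuration in the cut estimate has energy at least $H^h(S')$. The path therefore stays at energy at most $H^h(S)+C_12^{\alpha l}$, and it is an escape.

(a) If $S'\ge S$ and $S'\ne S$, then $H^h(S')-H^h(S)\le H(S')-H(S)-2h$. Thus a configuration without an escape is an $(i+1)h$-ceiling. Similarly $S^*$ is an $h$-ceiling, since any upward flip from it raises $H$ by more than $2h$. So $\Phi_0(S^*)=S^*$. Put $t_0=\beta$. W.h.p. every update before $t_0$ follows the noiseless rule and $Y(t_0)=S^*$.

Now let $F\le Y(t_{i-1})$ be an $ih$-floor. From time $t_{i-1}$ on, $Y$ dominates the process started at $F$ with the minus spins of $F$ frozen. Let $\mathcal C$ be the set reachable from $F$ by paths below $F$ with $H<H(F)+ih$. Then:

- $H^h\ge H^h(F)+2h$ on $\mathcal C\setminus\{F\}$;
- $H^h\ge H^h(F)+(i+2)h$ at any state by which the frozen process can leave $\mathcal C$.

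By (1), with $\pi=e^{-\beta(H^h-H^h(F))}$, the frozen process is w.h.p. at $F$ at time $t_i$.

There are finitely many floors, so w.h.p. $Y(t_i)\ge D_iY(t_{i-1})$. Since $Y(t_i)$ is an $(i+1)h$-ceiling, it follows that $Y(t_i)\ge U_{i+1}D_iY(t_{i-1})$. Induction proves (a). ∎

### 3.2 Amplification of the signal

We use the influence inequality of Bourgain, Kahn, Kalai, Katznelson and Linial [13], in the form given in [14]. Let $\mathcal A$ be an event of probability $P\in(0,1)$ in a finite power of a probability space. Let $I_Q$ be the probability that the conditional probability of $\mathcal A$, given all coordinates but $Q$, is neither $0$ nor $1$. Then, for an absolute $c>0$,
$$
\sum_QI_Q\ge cP(1-P)\ln\frac1{2\max_QI_Q}. \tag{3}
$$
Combining such an inequality with symmetry is the method of Friedgut and Kalai [15]. Mossel, Neeman and Tamuz [16] applied it to deterministic majority dynamics. Here the random update order is an extra source of randomness, and the stable motifs of [2] let us control it.

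**Lemma 4.** *There are $c,l_1>0$, depending only on $\sigma$, such that for every $i$ and every block $B$ of level $l\in[l_1,k]$,*
$$
\mathbb P\big(M_B(\Phi_i(S^*))<0\big)\le e^{-c(\theta-1/2)l}.
$$

*Proof.* Let $\mathcal A$ be the complementary event and $P(\theta)$ its probability. Write $-Z$ for $Z$ with the initial spins reversed. Comparing the fields $h$ and $-h$ gives $S^*(Z)\ge-S^*(-Z)$. By Lemma 2,
$$
\Phi_i(S^*(Z))\ge-\Phi_i(S^*(-Z)).
$$
So at least one of $Z$ and $-Z$ lies in $\mathcal A$, and $P(\frac12)\ge\frac12$.

Choose $L_0\ge1$ with $2W_{L_0}<4^{-\sigma}$, and take $l_1>L_0$. A constant block of level $L_0$ never changes in the noiseless run: its own levels give a field of at least $4^{-\sigma}$ in its direction, and everything else gives at most $2W_{L_0}$.

Regard the initial spins and clocks in each level-$L_0$ block $Q$ as one coordinate $Z_Q$. Starting $Q$ all plus produces a run above the run with any other value of $Z_Q$, *including any other clocks*. Starting it all minus produces a run below all of them.

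Therefore, when $Q$ is influential, the all-plus start lies in $\mathcal A$ and the all-minus start does not. For any clocks in $Q$, some assignment of its initial spins then has a pivotal spin. Each assignment has probability at least $4^{-2^{L_0}}$. Russo's formula gives $P'\ge c_\sigma I$, where $I=\sum_QI_Q$.

The tree automorphisms preserving $B$ preserve $\mathcal A$. Under them, the orbit of every $Q$, inside or outside $B$, has at least $2^{l-L_0}$ elements. Thus $\max_QI_Q\le2^{L_0-l}I$.

If $I\le l$, then (3) gives $I\ge c\,lP(1-P)$ for $l\ge l_1$. If $I>l$, the same bound is trivial. Hence $P'\ge c\,lP(1-P)$, and integration from $\theta=\frac12$ proves the claim. ∎

### 3.3 A community in hostile surroundings

**Lemma 5.** *There is $a_0=a_0(\sigma)$ such that, for $L\ge a_0$, the $(L,-2W_L)$-system started all plus w.h.p. has at most one eighth of its spins minus throughout $[0,\exp(2^{-a_0}\Lambda_L)]$.*

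*Proof.* Choose $a_0\ge3$ with $w_{L-a_0+1}\ge6W_L$, a condition independent of $L$. Suppose exactly $2^{L-a_0}$ spins are minus. Each has at least $2^{L-a_0}$ plus partners in its block of level $L-a_0+1$. The energy therefore exceeds that of the all-plus state by at least
$$
2\cdot2^{L-a_0}\big(\tfrac12w_{L-a_0+1}-2W_L\big)\ge2^{L-a_0+1}W_L .
$$
Apply (1). ∎

By comparison and symmetry, Lemma 5 protects a constant block of either sign against any outside field bounded by $2W_L$.

**Proposition 6.** *Let $m_0\in(0,1]$ and $\delta>0$. For every large enough $j$, and then every large enough $\beta$, there is a deterministic time at which the $(j,-W_j)$-system, started from a random cue of strength $m_0$, is all plus with probability at least $1-\delta$.*

*Proof.* Call this system $X$. Fix $d=d(\sigma)$ such that $k=j-d$ satisfies $W_j\le W_k/10$. Let $Y$ now consist of $2^d$ independent $(k,h)$-systems with $\theta=\frac12+\frac{m_0}4$. Give $Y$ the clocks and noise of $X$, and couple the initial spins site by site so that $Y(0)\le X(0)$.

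*Step 1: $Y$ retrieves.* Let $s_l$ be the time $t_i$ for the least $i$ with $(i-1)h\ge C_12^{\alpha l}$. Then $s_l\le\exp(\beta(C_1+3)2^{\alpha l})$. By Lemmas 3 and 4, a given block of level $l\in[l_1,k]$ is all plus in $Y(s_l)$, except with probability $e^{-cm_0l}+o(1)$.

Choose $b_0=b_0(\sigma)\ge a_0$ so that Lemma 5 protects constant blocks of level $l+b_0$ for a duration $s_{l+1}$, for every $l$.

Let $l\le k-b_0$, and consider one level-$k$ block. By Markov's inequality, at most one eighth of its level-$(l+b_0)$ blocks fail to be all plus at time $s_l$, except with probability $2^{b_0+3}e^{-cm_0l}+o(1)$. In that case its overlap is w.h.p. at least $\frac12$ throughout $[s_l,s_{l+1}]$. For $l=k-b_0$, the same event says that the entire level-$k$ block is plus.

These errors are summable in $l$. So there is $l_0$, *independent of $k$*, such that for large $\beta$ the following holds with probability at least $1-\delta/2$: every level-$k$ block of $Y$ has overlap at least $\frac12$ throughout $[s_{l_0},s_{k-b_0}]$, and $Y(s_{k-b_0})$ is all plus. It remains to show that $X$ stays above $Y$.

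*Step 2: before $s_{l_0}$.* Call a block of level $L=l_0+b_0$ a *marker* if it is all plus in $X(0)$ and all minus in $Y(0)$. Blocks are markers independently, with probability $(m_0/4)^{2^L}$, which does not depend on $k$.

Put $k_1=\lfloor(2\sigma-1)k/2\rfloor$. For large $k$, every level-$k_1$ block contains a marker, except with probability $\delta/4$. By Lemma 5, w.h.p. at least three quarters of the sites of each marker have $X=+1$ and $Y=-1$ at all times up to $s_{l_0}$.

As long as $X\ge Y$, the local field of any neuron in $X$ then exceeds that in $Y$ by at least
$$
2\cdot4^{-\sigma k_1}-W_k-h .
$$
This is positive for large $k$, because $\sigma<1$. So the order persists up to $s_{l_0}$.

*Step 3: after $s_{l_0}$.* As long as $X\ge Y$, every block of $X$ of level above $k$ has overlap at least $\frac12$. These levels and the external field together contribute at least
$$
\tfrac14(W_k-W_j)-W_j\ge W_k/8\ge h
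$$
to each local field. So the order persists until $s_{k-b_0}$, when $X$ is all plus. ∎

## 4 Insights from renormalization

We now keep the noise fixed and remove sparse errors one scale at a time, in the spirit of [5, 17]. The same mechanism, run with the opposite sign, will make a sparse set of errors take over.

Fix $\underline m\in(0,1]$. Limits in this section are along admissible sequences $(\beta,j)$ with $\bar m\ge\underline m$. Along them, the constant in (2) is eventually at most $e^{C_2\Lambda_l}$, with $C_2=C_2(\sigma)$. Choose integers $a<b<K$, in this order, so that with $s=2^{-a-1}$,
$$
\underline m^2w_{l-a}\ge3W_l,\qquad C_22^{-\alpha b}\le\frac s8,\qquad W_l\le\frac{\underline m\,w_{l-b+1}}8,
$$
$$
8\cdot2^{-\alpha K}<2^{-b-4},\qquad 2^{b-K}\le\frac{\underline m}{16}.
$$
These conditions do not depend on $l$ or $\beta$. Put $T_l=e^{s\Lambda_l/4}$ and $\ell=j+K$.

Define a law $\rho_l$ on a level-$l$ block as follows. Its level-$(l-b)$ blocks are independent. Each has the Gibbs law given by its internal couplings in $H_l$ and the external field $\underline m\,w_{l-b+1}/8$.

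Each factor of $\rho_j$ is $\mu_{j-b}$ tilted by $\exp(\Lambda_{j-b}(c'm^2+c''m))$, for constants $c',c''>0$. On $[-\bar m,\bar m]$, this exponent has its unique maximum at $\bar m$. Lemma 1 therefore gives, for each small $\eta>0$:

> $(\ast)$ Each factor has $|m-\bar m|\le\eta$ except with probability $e^{-c_\eta\Lambda_j}$. On that event, its density relative to $\mu_{j-b}$ is at most $e^{(C\eta+o(1))\Lambda_j}$.

### 4.1 Stability in the presence of wrong communities

**Lemma 7.** *In the $(\ell,-W_\ell)$-system, freeze at $-1$ a union $\mathcal H$ of at most two level-$j$ blocks. Start the other level-$j$ blocks independently from $\rho_j$. Uniformly in $t\le T_\ell$:*

*(a) with probability $1-o(1)$, every level-$(\ell-b)$ block has overlap at least $\underline m/2$ at time $t$;*

*(b) if $\mathcal H$ is empty, then for each $\eta>0$, eventually $\mathbb P(m(t)<\bar m-\eta)\le e^{-c_\eta\Lambda_\ell}$, with $c_\eta>0$.*

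*Proof.* For a level-$(j-b)$ block $Q$ outside $\mathcal H$, write $m_Q=\bar m(1-2u_Q)$. Inside $\mathcal H$, put $u_Q=0$. Let $u_B$ be the average over a larger block $B$, and $u$ the overall average. Set $\kappa=0$ if $\mathcal H$ is empty, and $\kappa=4$ otherwise.

The dynamics has the reversible measure
$$
\pi=\Big(\bigotimes_{Q\not\subset\mathcal H}\mu_{j-b}\Big)\,e^{-\Lambda_\ell\mathcal I+R},\qquad |R|\le\kappa\Lambda_j,
$$
where
$$
\mathcal I=2\bar m^2\sum_{l=j-b+1}^{\ell}\frac{w_l}{W_\ell}\operatorname*{avg}_{B\text{ of level }l}u_B(1-u_B)\;-\;2\bar mu .
$$
The remainder $R$ accounts for replacing the frozen spins by $\bar m$. At most $2^{j+1}$ spins change, each by at most $2$, and the levels above $j$ together with the external field act on each with a field of at most $W_j$.

Suppose all $u_Q\in[0,1]$ and $u\le s$. Then $u_B\le\frac12$ at level $\ell-a$, so that level alone contributes at least $3u$ to $\mathcal I$. Hence $\mathcal I\ge u$.

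The function $\mathcal I$ is a fixed polynomial in finitely many bounded variables. By Lemma 1, the event that some $u_Q$ lies outside a fixed neighbourhood of $[0,1]$ has $\pi$-mass smaller than $e^{-A\Lambda_\ell}$ for every $A$. By continuity, for $0<v<s$,
$$
\pi(v\le u\le s)\le\exp\big(\kappa\Lambda_j-(v-o(1))\Lambda_\ell\big). \tag{4}
$$

By $(\ast)$, for any small $\eta'>0$ we may discard initial mass $e^{-c_{\eta'}\Lambda_\ell}$ so that the remainder has $u<s/2$ and is at most $e^{\kappa\Lambda_j+\eta'\Lambda_\ell}\pi$.

To exceed $u=s$, the process must visit $\{s/2\le u\le s\}$. Use the second bound in (1) for that set, and the first bound for $\{v\le u\le s\}$. With (4), this gives, for $v\le s/4$ and $t\le T_\ell$,
$$
\mathbb P(u(t)\ge v)\le e^{-c_{\eta'}\Lambda_\ell}+\exp\big(2\kappa\Lambda_j-(v-\eta'-o(1))\Lambda_\ell\big).
$$
Taking $\kappa=0$ and $\eta'<v$ proves (b).

For (a), take $v=2^{-b-4}$. Since $8\Lambda_j=8\cdot2^{-\alpha K}\Lambda_\ell<v\Lambda_\ell$, the bound tends to zero for small $\eta'$. By (1), also every $u_Q(t)\ge-v$ with probability $1-o(1)$. Then each level-$(\ell-b)$ block has $u_B\le2^{b+1}v=\frac18$. Allowing for the frozen spins, its overlap is at least $\frac34\bar m-2^{b-K+2}\ge\underline m/2$. ∎

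### 4.2 Repair of wrong communities

Call a law on a level-$l$ block *$\delta$-good* if it can be coupled to lie above a sample of $\rho_l$ with probability at least $1-\delta$.

**Lemma 8.** *There is $\varepsilon(\beta,j)$, tending to zero along admissible sequences with $\bar m\ge\underline m$, with the following property. Start the $(\ell,-W_\ell)$-system with independent level-$j$ blocks, all but at most one of which are $\delta$-good. Then at some deterministic time $t\le T_\ell$ its law is $(8^K\delta^2+\varepsilon(\beta,j))$-good.*

*Proof.* Couple the level-$j$ blocks independently to samples of $\rho_j$. Except with probability $4^K\delta^2$, domination fails in at most two of them. Apply comparison and Lemma 7(a), with a union bound over the choices of $\mathcal H$. At any given $t\le T_\ell$, the event
$$
G=\{\text{all level-}(\ell-b)\text{ blocks have overlap at least }\underline m/2\}
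$$
then has probability at least $1-4^K\delta^2-o(1)$.

Choose $t\le T_\ell$ by the entropy bound. Let $\mu$ be the Gibbs measure of the $(\ell,-W_\ell)$-system. For a level-$(\ell-b)$ block $B$, let $\mathbb E_B$ and $\operatorname{Var}_B$ be conditional on the spins outside $B$. By (2) and the choice of $b$,
$$
\mu(\operatorname{Var}_B\sqrt{g_t})\le e^{s\Lambda_\ell/8}\,C(1+\beta)2^\ell/T_\ell=o(1).
$$
Cauchy–Schwarz gives $\mu(|g_t-\mathbb E_Bg_t|)\le\sqrt{8\,\mu(\operatorname{Var}_B\sqrt{g_t})}$. So resampling $B$ from its conditional Gibbs law changes the law at time $t$ by $o(1)$ in total variation.

Resample the $2^b$ blocks one after another. Every intermediate law is within $o(1)$ of the law at time $t$. Hence $G$ holds before every step, except with probability $2^b4^K\delta^2+o(1)$.

On $G$, the block being resampled feels an outside field of at least
$$
\underline m\,w_{\ell-b+1}/4-W_\ell\ge\underline m\,w_{\ell-b+1}/8 .
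$$
Its conditional law therefore dominates the corresponding factor of $\rho_\ell$. Coupling step by step produces a sample of $\rho_\ell$ that lies below the final configuration whenever $G$ held before every step. None of the $o(1)$ terms depends on the initial law. ∎

### 4.3 Random and worst-case cues in the Dyson network

Put $\delta_0=8^{-K}/2$. Suppose $j_0$ is such that $\varepsilon(\beta,j)\le\delta_0/2$ for all $j\ge j_0$. Define
$$
j_r=j_0+rK,\qquad \delta_{r+1}=\delta_r/2+\varepsilon(\beta,j_r).
$$
Then $\delta_r\le\delta_0$, so Lemma 8 turns $\delta_r$-good blocks into $\delta_{r+1}$-good blocks. For fixed $\beta$ with $m_*\ge\underline m$, we have $\delta_r\to0$.

*Proof of Theorem 1.* Take $\underline m=\frac12$. Since $\varepsilon(\beta,j)\to0$ when both $\beta$ and $j$ tend to infinity, the condition on $j_0$ holds for all large $j_0$, uniformly in large $\beta$. Fix such a $j_0$ for which Proposition 6 also applies with $\delta=\delta_0$. Then fix $\beta_0$ so large that both conclusions, and $m_*\ge\frac12$, hold for all $\beta\ge\beta_0$.

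Fix a finite $\beta\ge\beta_0$. By comparison and Proposition 6, at some time $\tau_0$ the configuration on $B$ dominates independent, identically distributed $\delta_0$-good blocks of level $j_0$. By Lemma 8 and induction, the same holds with $\delta_r$ and $j_r$ at times
$$
\tau_r\in[\tau_{r-1},\,\tau_{r-1}+T_{j_r}],
$$
as long as $j_r$ is at most the level $k$ of $B$. The times do not depend on $N$, on $B$, or on the outside.

Let $j_{r+1}\le k$ and $t\in[\tau_r,\tau_r+T_{j_{r+1}}]$. By Lemma 7(b), a given level-$j_{r+1}$ block of $B$ has overlap below $m_*-\eta'$ with probability at most $2^K\delta_r+o(1)$ as $r\to\infty$, for each $\eta'>0$. Averaging over these blocks gives
$$
\mathbb E\,(m_*-m_B(t))_+\longrightarrow0\quad\text{as }r\to\infty, \tag{5}
$$
uniformly in such $t$ and $B$.

Choose $r_0$ so that this expectation is at most $\eta^2$ for $r\ge r_0$. If $k\ge j_{r_0+1}$, the intervals above cover $[\tau_{r_0},T_{k-K}]$, and $T_{k-K}=e^{c|B|^\alpha}$. Take $t_\eta>\max(\tau_{r_0},T_{j_{r_0}})$, which makes the claim vacuous for smaller $k$. Markov's inequality completes the proof. ∎

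*Proof of Theorem 2.* Take $\underline m=m_*(\beta)$ and $j_0$ large, and define $c$ by $e^{cN^\alpha}=T_{n-K}$.

(a) By symmetry, it is enough to find a sparse set of plus spins that takes over a minus background. Let $E_0$ be a full level-$j_0$ block. Form $E_{r+1}$ inside a level-$j_{r+1}$ block by placing a copy of $E_r$ in all its level-$j_r$ blocks but one. Start with plus spins on a copy of $E_R$ in each level-$j_R$ block, and minus spins elsewhere. The density of plus spins is $(1-2^{-K})^R$.

Lemma 8 allows one exceptional block at each step. So, for $r\le R$, the blocks carrying $E_r$ dominate independent, identically distributed $\delta_r$-good blocks at a time $\tau_r\le rT_{j_r}$. For $r=R$ these are all the blocks, and the induction continues as in the previous proof. For large $R$ with $j_R\le n-K$, (5) gives the required bound on $[RT_{j_R},T_{n-K}]$.

Given $\tau$, take the largest $R$ with $RT_{j_R}\le\tau$. Then $R$ is large when $\tau$ is, $j_R\le n-K$, and $\ln\tau\le C2^{\alpha KR}$. Hence $(1-2^{-K})^R\le(\ln\tau)^{-\gamma}$ for some $\gamma>0$ and all large $\tau$.

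(b) Let $\ell\le n$ be the least level with $T_\ell\ge\tau$, so that $2^{\alpha\ell}$ is comparable to $\ln\tau$. The cue has on average at most $Cc_\eta2^{\alpha\ell}$ errors per level-$\ell$ block. Fix $\eta'>0$. All but a fraction $\eta'$ of these blocks have an error set $E$ with $|E|\le Cc_\eta2^{\alpha\ell}/\eta'$.

In such a block, the cue dominates the initial law of Lemma 7(b) conditioned to be minus on $E$. Local fields are bounded, so the conditioning event has probability at least $e^{-C'|E|}$, with $C'=C'(\sigma,\beta)$. At any $t\le\tau$, the block therefore has overlap below $m_*-\eta'$ with probability at most $\exp(C'|E|-c'\Lambda_\ell)$, where $c'>0$ depends on $\eta'$.

This is at most $\eta'$ if $c_\eta$ is small and $t_\eta$ is large. Thus $\mathbb E(m_*-m(t))_+\le5\eta'$. Take $\eta'=\eta^2/5$ and apply Markov's inequality. ∎

### 4.4 Several patterns in the Hopfield hierarchical model

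The Hopfield model of [2] replaces $\xi_x\xi_y$ by $\sum_{\nu=1}^p\xi_x^\nu\xi_y^\nu$. Let $p=2^r$ be fixed, and let $v_1,\dots,v_p$ be the rows of a Hadamard matrix. Suppose that, in each level-$r$ block, the vectors $(\xi_x^\nu)_{\nu\le p}$ are $\pm v_1,\dots,\pm v_p$, in any order and with any signs.

**Corollary 9.** *For these patterns, Theorems 1 and 2 hold for the overlap with any stored pattern, with $\beta$ replaced by $p^{1-2\sigma}\beta$ in the hypotheses and in $m_*$. In Theorem 1, disjoint communities may be cued with different patterns.*

*Proof.* Neurons attached to different rows do not interact. Two neurons attached to the same row have Hebbian factor $p\,\xi_x^\nu\xi_y^\nu$, for every $\nu$. Each row therefore carries a one-pattern network of $N/p$ neurons, with couplings multiplied by $p\,4^{-\sigma r}=p^{1-2\sigma}$. On that network, all the stored patterns agree up to sign. Apply the theorems to each of the $p$ networks. ∎

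## 5 Conclusions and outlooks

In the Dyson network, the serial and parallel states of [2] are reached from random cues of any fixed positive strength, once the noise is small and nonzero. The stable motifs prevent this at zero noise, and in the proof they are what lets the cue outweigh the randomness of the update order. The same hierarchy that repairs sparse errors also lets a sparse self-similar set of errors take over. The basins thus contain typical cues at any fixed relative distance below one half, yet they contain no Hamming ball of radius proportional to $N$.

Three questions remain open. Our threshold $\beta_0$ depends on $m_0$, and we do not know whether one noise level works for all positive cues. The two exponents in Theorem 2 do not match. Finally, for $p\ge2$ independent random patterns, the symmetry used in Lemma 4 is lost, and for $p\ge3$ so is the monotonicity of the dynamics.
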